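# LOWER BOUNDS FOR MIN–MAX FORMS OF DISJOINT EXCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Mayne and Polak for problems with exclusion constraints write the feasible set as a union of conventionally constrained sets, or branches. We show that many branches may be needed even when the exclusion regions are disjoint convex polytopes. For each fixed $n\ge5$ there are $m$ polytopes in $\mathbb R^n$, with disjoint closures and $O(m)$ facets each, whose complement is not a union of fewer than $m^{\lfloor (n-2)/3\rfloor-o(1)}$ convex sets. The exponent is optimal to within a factor which tends to 3 as $n\to\infty$. If $n\ge 6$ and the polytopes may touch at one point, then $m^{\lfloor n/3\rfloor-1-o(1)}$ branches can be forced to be active there, in every smooth reformulation satisfying the constraint qualification of Mayne and Polak. In unrestricted dimension, $s2^{m-1}$ convex branches suffice for $m$ disjoint polytopes with $s$ facets each, and $2^m-2m$ may be necessary with $s=O(m^2)$.

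## 1. INTRODUCTION

Our subject is the feasible set $X$ of the problem

$$\min\{f(x)\mid x\notin R_j,\ j\in I\},\qquad R_j\triangleq\{x\in\mathbb R^n\mid \phi^{j,k}(x)>0,\ k\in I_j\}. \tag{1}$$

Mayne and Polak [1] put $X$ in the *min–max form*

$$X=\{x\mid \min_{k\in K}\eta^k(x)\le0\},\qquad \eta^k\triangleq\max_{l\in J_k}\eta^{k,l}, \tag{2}$$

and compute a search direction for each nearly active branch $k$. They obtain (2) from the distributive law, which gives $|K|=\prod_j|I_j|$, and they close with a warning about the size of $K$. We ask how much a better choice of (2) can save when the $R_j$ are $m$ convex polytopes with $N$ facets in all.

For fixed $n$, the arrangement of the facet hyperplanes gives $O(N^n)$ convex branches. If the regions may overlap this is optimal, since a grid of thin plates cuts $X$ into $\Omega(N^n)$ components. If the regions are disjoint, as physical obstacles are, then $X$ is connected for $n\ge2$, and in the plane $O(N)$ branches suffice. One might hope for a low exponent in every dimension.

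The classical lower bound for the disjoint case is $\Omega(N^2)$, from Chazelle's construction in $\mathbb R^3$ [2]. Paterson and Yao [3] give partitions of size $O(N^{n-1})$ for disjoint simplices when $n\ge3$; see the survey [4]. We know of no published superquadratic lower bound for disjoint polytopes in a fixed dimension.

Keller and Perles [5, Proposition A.3] construct $m$ disjoint convex sets whose complement has $\Omega(m^{\lfloor(n+1)/2\rfloor})$ isolated points. Those sets are not all open, and their result does not limit the number of inequalities describing them. Such a limit is essential here, because a single polytope with $s$ facets already requires $s$ convex branches.

We prove that the exponent is linear in $n$. With $d=\lfloor(n-2)/3\rfloor\ge1$, disjoint regions can require $m^{d-o(1)}$ convex branches while $N=O(m^2)$. The worst case is therefore $N^{\Theta(n)}$, as it is for overlapping regions. The construction starts from overlapping caps of a polytope and uses a random tournament to decide which cap gives way in each overlap. Points lying in many caps then become feasible, while the midpoints between them, which lie in few caps, often remain excluded.

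## 2. PRELIMINARIES

A *configuration* is a finite family of pairwise disjoint, nonempty, bounded, open convex polytopes $R_j\subset\mathbb R^n$. We write $X$ for the complement of their union and $s$ for the largest number of facets of a region. The $\phi^{j,k}$ are the affine functions defining the facets.

Let $\kappa(X)$ be the least number of convex sets whose union is $X$. If the $\eta^k$ in (2) are convex, then $|K|\ge\kappa(X)$.

Call a subset of $X$ *midpoint-feasible* if the midpoint of any two of its points lies in $X$. Let $\chi(X)$ be the least number of such subsets covering $X$. Clearly $\chi(X)\le\kappa(X)$.

**Proposition 1**

(a) If $\mathbb R^n$ is covered by $r$ convex sets, each meeting at most one region, then $\kappa(X)\le sr$.

(b) If $X=\{x\mid (x,w,z)\in C\text{ for some } w\in\mathbb R^p,\ z\in\mathbb Z^q\}$ with $C$ convex, then $2^q\ge\chi(X)$.

**Proof**

(a) Replace each set that meets a region $R_j$ by its intersections with the half-spaces $\phi^{j,k}\le0$, $k\in I_j$.

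(b) Choose a lift $(x,w,z)$ for each $x\in X$ and classify $x$ by $z$ modulo 2. The average of two lifts in one class lies in $C$ and has integer $z$. Hence each class is midpoint-feasible. □

Part (b) is the parity argument behind the midpoint lemma of Lubin, Zadik and Vielma [6].

A *tournament* on $I$ specifies, for any two distinct elements, which one *beats* the other. A *source* of $A\subset I$ is an element of $A$ that beats all the other elements of $A$. Thus a singleton has a source and the empty set does not.

**Proposition 2**

Let $I$ and $P$ be finite sets with $\lambda\triangleq\log_2|P|\ge2$, and let $d\ge1$ be an integer. Suppose that the sets $J(p)\subset I$, $p\in P$, satisfy

$$|J(p)|=L\ge24\,d\,2^d\lambda^2,\qquad |J(p)\cap J(p')|\le d\quad(p\ne p'). \tag{3}$$

Then there is a tournament on $I$ such that:

(i) no $J(p)$ has a source;

(ii) every $S\subset P$ with $|S|>2|I|/L$ contains distinct $p,p'$ for which $J(p)\cap J(p')$ has a source. □

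The proof is given in the Appendix. The use of random tournaments to rule out small dominating sets goes back to Erdős [7].

## 3. THE LOWER BOUND IN FIXED DIMENSION

We obtain sets satisfying (3) from the graphs of integer polynomials, a familiar source of examples in incidence geometry. The standard linearization of a square then turns each incidence into contact with a supporting hyperplane.

Let $n\ge5$ and $d\triangleq\lfloor(n-2)/3\rfloor$. Write $x\in\mathbb R^n$ as $(u,v,w)$. Here $u$ and $v$ are real polynomials in one variable, of degrees at most $d$ and $2d$, and $w$ holds the remaining $n-3d-2$ coordinates.

**Construction**

*Data:* An integer $m$, sufficiently large in terms of $n$.

*Step 0:* Set

$$L=\lceil24\,d\,2^d(d+1)^2(\log_2m)^2\rceil,\qquad M=\Big\lfloor\frac{m}{(d+1)L^{d+1}}\Big\rfloor,\qquad W=(d+1)ML^d.$$

*Step 1: (Test points)* Let $P$ be the set of polynomials of degree at most $d$ with coefficients in $\{0,\dots,M-1\}$. Set $x_p=(p,p^2,0)$ for $p\in P$. Choose an open simplex $\Delta$ containing all the $x_p$.

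*Step 2: (Caps)* Set $I=\{1,\dots,L\}\times\{0,\dots,W-1\}$ and $J(p)=\{(a,p(a))\mid a=1,\dots,L\}$. For $j=(a,b)\in I$ define the affine function

$$g^j(u,v,w)\triangleq v(a)-2b\,u(a)+b^2. \tag{4}$$

*Step 3: (Removal of overlaps)* Take a tournament on $I$ as in Proposition 2. Set

$$R_j\triangleq\{x\in\Delta\mid g^j(x)<1/8;\ \ g^i(x)>1/4\text{ for all } i\text{ that beat } j\}, \tag{5}$$

and discard the empty regions. □

The construction is well defined. We have $0\le p(a)<W$ for $1\le a\le L$, so $J(p)\subset I$. Distinct members of $P$ agree at no more than $d$ points. For large $m$ we have $2\le M\le m$, so $\lambda=(d+1)\log_2M\ge2$ and (3) holds.

**Theorem 1**

Let $n\ge5$ and $d=\lfloor(n-2)/3\rfloor$. There is a $c_n>0$ such that, for all sufficiently large $m$, the Construction yields at most $m$ regions, with pairwise disjoint closures and at most $m+n+1$ facets each, for which

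$$\kappa(X)\ge\chi(X)\ge c_n\frac{m^d}{(\log m)^{2d(d+2)}}. \tag{6}$$

**Proof**

There are at most $|I|=LW\le m$ regions. Each is defined by the $n+1$ inequalities of $\Delta$ and at most $m$ others. If $i$ beats $j$, then $g^i\le1/8$ on the closure of $R_i$ and $g^i\ge1/4$ on the closure of $R_j$. Hence the closures are disjoint.

For $j=(a,b)$, (4) gives

$$g^j(x_p)=(p(a)-b)^2,$$

which is zero if $j\in J(p)$ and at least 1 otherwise. Let $p,p'\in P$, not necessarily distinct. At $(x_p+x_{p'})/2$ the function $g^j$ is zero if $j\in J(p)\cap J(p')$ and at least $1/2$ otherwise. By (5),

$$(x_p+x_{p'})/2\in R_j\iff j\text{ is a source of }J(p)\cap J(p'). \tag{7}$$

Taking $p=p'$ and using Proposition 2(i), we find that every $x_p$ lies in $X$. By (7) and Proposition 2(ii), a midpoint-feasible set contains at most $2|I|/L=2W$ of these points. Therefore

$$\chi(X)\ge\frac{M^{d+1}}{2W}=\frac{M^d}{2(d+1)L^d}.$$

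Since $M\ge m/(2(d+1)L^{d+1})$ and $L=O(\log^2m)$, this gives (6). □

**Corollary**

For these configurations, with $n$ fixed and $m\to\infty$:

(a) $\kappa(X)\ge N^{d/2-o(1)}$, where $N$ is the total number of facets. This is superquadratic for $n\ge17$.

(b) Every cover of $\mathbb R^n$ by convex cells, each meeting at most one region, has at least $m^{d-1-o(1)}$ cells. In particular, this holds for every binary space partition separating the regions.

(c) Every mixed-integer convex formulation of $X$ has at least $(d-o(1))\log_2m$ integer variables.

**Proof**

Use $N\le m(m+n+1)$ and Proposition 1. □

## 4. THE NUMBER OF ACTIVE BRANCHES

The algorithms in [1] do not require convex branches, and they examine only those that are nearly active. Neither feature avoids the lower bound if the regions may touch.

Consider any form (2) built from finitely many continuously differentiable functions $\eta^{k,l}$, which need not be related to the $\phi^{j,k}$. Put

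$$\psi\triangleq\min_{k\in K}\eta^k,\qquad K_\varepsilon(x)\triangleq\{k\mid\eta^k(x)\le\psi(x)+\varepsilon\}.$$

We say that the form is *qualified at* $x$ if

$$0\notin\operatorname{co}\{\nabla\eta^{k,l}(x)\mid\eta^{k,l}(x)=\eta^k(x)\}\quad\text{for all }k\in K_0(x). \tag{8}$$

The constraint qualification in [1, Section 4] requires (8) wherever $\psi(x)\ge0$.

**Theorem 2**

Let $n\ge6$ and $d=\lfloor n/3\rfloor-1$. For all sufficiently large $m$ there is a configuration of at most $m$ regions in $\mathbb R^n$, with at most $m+n+1$ facets each and with closures meeting pairwise only at the origin, such that:

(i) $X$ has a min–max form which is qualified wherever $\psi\ge0$;

(ii) every min–max form of $X$ which is qualified at the origin satisfies

$$|K_0(0)|\ge c_{n-1}\frac{m^d}{(\log m)^{2d(d+2)}}.$$

**Proof**

Let $Q_j\subset\mathbb R^{n-1}$ be the regions given by Theorem 1, and let $Y$ be the complement of their union. Define the pyramids

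$$R_j\triangleq\{t(y,1)\mid y\in Q_j,\ 0<t<1\}.$$

The assertions about facets and closures follow from Theorem 1.

(i) Near any boundary point other than the origin, $X$ coincides with the complement of a single open convex set. The origin is a limit of points with negative last coordinate, and these are interior to $X$. Hence $X$ is the closure of its interior.

The distributive law writes $X$ as a finite union of closed polyhedra. Those with empty interior have a nowhere dense union, so they may be omitted. Each remaining $\eta^k$ is convex and takes a negative value. Consequently $0\notin\partial\eta^k(x)$ whenever $\eta^k(x)\ge0$, which gives (8).

(ii) The origin is a boundary point of $X$, so $\psi(0)=0$. For $k\in K_0(0)$ let

$$C_k\triangleq\{h\mid\langle\nabla\eta^{k,l}(0),h\rangle\le0\text{ whenever }\eta^{k,l}(0)=0\}, \tag{9}$$

and let $Y_k\triangleq\{y\mid(y,1)\in C_k\}$. The sets $Y_k$ are convex. We show that their union is $Y$.

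Let $y\in Y$. Then $t(y,1)\in X$ for all $t>0$, so some $k$ satisfies $\eta^k(t_i(y,1))\le0$ along a sequence $t_i\downarrow0$. By continuity $k\in K_0(0)$. Dividing the active inequalities by $t_i$ and passing to the limit gives $y\in Y_k$.

Conversely, suppose that $y\in Y_k\cap Q_j$. By (8) and separation, some $h_0$ satisfies all the inequalities in (9) strictly. So does $h=(y,1)+\delta h_0$ for $\delta>0$. If $\delta$ is small, $h$ also lies in the open cone generated by $R_j$. For small $t>0$ we then have both $\eta^k(th)<0$ and $th\in R_j$, contradicting (2).

Thus $|K_0(0)|\ge\kappa(Y)$, and Theorem 1 applies. □

For every $\varepsilon>0$, continuity gives $K_0(0)\subset K_\varepsilon(x)$ for all $x$ near the origin. At each such iterate, Step 1 of Algorithms 1 and 2 in [1] therefore solves at least $m^{\lfloor n/3\rfloor-1-o(1)}$ direction-finding problems, whichever qualified form is supplied.

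*Comment:* These bounds concern representations of $X$ and methods that examine every active branch. They do not apply to all algorithms for (1). Suppose, for instance, that $f$ is convex and has an unconstrained minimizer $x^0\in R_j$. The segment from any feasible point to $x^0$ crosses the boundary of $R_j$ at a point of no greater cost. By disjointness that point is feasible. Minimizing over each facet of $R_j$ thus solves (1). A related use of disjointness appears in [8].

## 5. ACCURACY OF THE BOUNDS

Fix any configuration of $m\ge2$ regions. For $i\ne j$ choose a nonconstant affine function $\ell_{ij}=-\ell_{ji}$ which is positive on $R_i$ and negative on $R_j$.

A *certificate* for $U\subset I$ is a set $E$ of ordered pairs of distinct indices in which all but at most one element of $U$ occurs as a second entry. The polyhedron

$$\Pi(E)\triangleq\{x\mid\ell_{ij}(x)\ge0,\ (i,j)\in E\}$$

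then meets at most one of the regions indexed by $U$.

**Theorem 3**

(a) In every dimension, $\kappa(X)\le s2^{m-1}$.

(b) There is an absolute constant $C$, and for each $n\ge2$ a constant $A_n$, such that

$$\kappa(X)\le A_n\,s\,m^{\,n+C\sqrt{n\ln n}}.$$

**Proof**

(a) Scan a nonempty set $U$ in a fixed order, starting with its first element as leader. When the leader $i$ meets the next element $j$, record either $(i,j)$ or $(j,i)$, and make the first entry the new leader. This produces $2^{|U|-1}$ certificates for $U$. Every $x$ lies in the polyhedron of one of them, as is seen by following the signs of the $\ell_{ij}(x)$. Take $U=I$ and apply Proposition 1(a).

(b) Let $\Delta$ be a closed simplex containing all the regions. Set

$$r=3\exp\sqrt{n\ln n},\qquad t=\lceil\ln r/\ln(4/3)\rceil.$$

Let $B$ be the bound in Proposition A1 of the Appendix for $\rho=tr$. We generate a certificate for $I$ at random.

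*Step 0:* Set $U=I$ and $E=\emptyset$.

*Step 1:* If $|U|<tr$, add to $E$ a uniformly chosen certificate for $U$ from part (a), or nothing if $U$ is empty, and stop.

*Step 2:* Draw $t$ elements of $U$ independently and uniformly. List the at most $t|U|$ hyperplanes $\ell_{ij}=0$ with $i$ drawn and $j\in U\setminus\{i\}$. Apply Proposition A1 to this list, and choose one of the resulting simplices $\sigma$ uniformly.

*Step 3:* Add to $E$ every listed pair $(i,j)$ for which $\ell_{ij}\ge0$ on $\sigma$. Let $U'$ consist of the elements of $U$ which are not second entries in $E$. If $|U'|>3|U|/r$, abandon the run. Otherwise set $U=U'$ and return to Step 1.

Fix $x\in\Delta$ at which no $\ell_{ij}$ vanishes. Say that $i$ *covers* $j$ if $i=j$ or $\ell_{ij}(x)>0$. Every nonempty set $V'$ has an element covering more than half of $V'$, by averaging. It follows that, in any set $V$, at least half of the elements each cover at least a quarter of $V$.

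Apply this in Step 2 to the set $V\subset U$ not covered by the draws made so far. While $|V|>|U|/r$, the next draw reduces $V$ to at most $3/4$ of its size with probability at least $1/(2r)$. Hence, with probability at least $1/G$, where $G\triangleq(2r)^tB$, at most $|U|/r$ elements remain uncovered and $x\in\sigma$.

In this event $x$ satisfies the new inequalities. Moreover, each $j\in U'$ is uncovered, or was drawn, or has a listed hyperplane $\ell_{ij}=0$ meeting the interior of $\sigma$. Therefore

$$|U'|\le|U|/r+t+t|U|/\rho\le3|U|/r,$$

and the run is not abandoned.

Step 2 is executed at most $\ln m/\ln(r/3)$ times. A run thus returns a certificate with $x\in\Pi(E)$ with probability at least

$$\pi\triangleq2^{-tr}m^{-\ln G/\ln(r/3)}.$$

Whether $x\in\Pi(E)$ depends only on the signs of the $\ell_{ij}(x)$, and at most $m^{2n}$ sign vectors without zeros occur. By the union bound, some $\lceil2n\ln m/\pi\rceil$ runs cover all these $x$. The polyhedra are closed, so they cover $\Delta$. Add the $n+1$ closed outer half-spaces of $\Delta$ and apply Proposition 1(a).

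Finally, $t=O(\sqrt{n\ln n})$ gives $\ln G=n\ln r+O(n\ln n)$. Hence $\ln G/\ln(r/3)=n+O(\sqrt{n\ln n})$. The factor $\ln m$ is absorbed by increasing $C$. □

Part (b) shows that the exponent in Theorem 1 cannot be improved by a factor greater than $3+o(1)$ as $n\to\infty$. We show next that the base 2 in part (a) is optimal. The example is a real-valued version of the Boolean sink function of [9]. Widely separated magnitudes make general convex sets no more effective than subcubes.

**Theorem 4**

Let $m\ge3$ and $n=m(m-1)/2$. There are $m$ regions in $\mathbb R^n$, with disjoint closures and at most $m(m+1)/2$ facets each, for which $\kappa(X)\ge2^m-2m$.

**Proof**

Use coordinates $x_{ij}$, $i<j$, and put $x_{ji}=-x_{ij}$. The open cones

$$O_j\triangleq\{x\mid x_{ji}>0\text{ for all }i\ne j\}$$

are pairwise disjoint. Take a random point with coordinates $\pm m^{2e_{ij}}$, where the signs and the exponents $e_{ij}\in\{1,\dots,T\}$ are independent and uniform. Let $F$ be its finite range.

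Whenever the convex hull of a subset of $F$ meets some $O_j$, choose a point of the intersection. For a large open simplex $\Delta$ and a small $\delta>0$, the region

$$R_j\triangleq\{x\in\Delta\mid x_{ji}>\delta\text{ for all }i\ne j\}$$

contains all the points chosen in $O_j$. These regions have disjoint closures and at most $m+n$ facets each. The random point lies in $X$ with probability at least $1-m2^{1-m}$.

Let $D\subset X$ be convex and meet $F$. By construction, $\operatorname{co}(D\cap F)$ misses every $O_j$. Separation gives, for each $j$, weights $\mu_{ji}\ge0$, not all zero, such that

$$\sum_{i\ne j}\mu_{ji}x_{ji}\le0\quad\text{on }D\cap F. \tag{10}$$

Two given nonzero terms of one sum have a ratio of magnitudes in $(1/m,m)$ with probability at most $1/T$. Hence, outside an event of probability at most $m^3/T$ which depends only on the exponents, each sum has a term $i(j)$ whose magnitude exceeds that of all the others together.

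Condition on such exponents. Then (10) forces $x_{j,i(j)}<0$ for all $j$. If two of these $m$ conditions involve the same coordinate, they are incompatible. Otherwise they hold together with probability $2^{-m}$. Thus

$$\kappa(X)\ge\frac{1-m2^{1-m}}{2^{-m}+m^3/T},$$

which exceeds $2^m-2m-1$ for large $T$. □

## 6. CONCLUSION

For disjoint polytopes, the product $\prod_j|I_j|$ in [1] can be replaced by $s2^{m-1}$, and the base 2 cannot be lowered in unrestricted dimension. In fixed dimension, for regions with $O(m)$ facets, the worst-case exponent of $m$ lies between $n/3-O(1)$ and $n+o(n)$. When the regions may touch, a lower bound with exponent $n/3-O(1)$ holds for the branches active at one point of any qualified smooth form.

We have not determined the constant between $1/3$ and $1$. The construction also relies on regions with many facets, and it gives no bound for regions with a fixed number of facets.

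## APPENDIX

**Proof of Proposition 2**

Orient each pair in $I$ by an independent fair coin. Property (i) fails with probability at most $|P|L2^{1-L}$. This is less than $1/2$, because $L\ge48\lambda^2$ and $\lambda\ge2$.

Call $T\subset P$ *unblocked* if $J(p)\cap J(p')$ has no source for any distinct $p,p'\in T$. Let $\nu(T)$ be the number of $j\in I$ which lie in $J(p)$ for at least two $p\in T$. This number does not depend on the tournament.

(α) *Unblocked sets have small $\nu$.* Fix $T$. For each $j$ counted by $\nu(T)$, choose distinct $p,p'\in T$ with $j\in A_j\triangleq J(p)\cap J(p')$. The event that $j$ is a source of $A_j$ has probability at least $2^{1-d}$. It depends only on the coins of the pairs $\{j,i\}$ with $i\in A_j\setminus\{j\}$.

The events for $j$ and $j'$ can share a coin only if $j'\in A_j$. Each event therefore shares coins with at most $d-1$ others. A greedy choice gives at least $\nu(T)/d$ events which use disjoint sets of coins. None of them occurs if $T$ is unblocked, so

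$$\Pr(T\text{ is unblocked})\le\exp\big(-2^{1-d}\nu(T)/d\big).$$

Put $\beta\triangleq d\,2^d\lambda$. If $\nu(T)>\beta|T|$, this probability is at most $e^{-2\lambda|T|}\le|P|^{-2|T|}$. There are at most $|P|^t$ sets of size $t$, and $\sum_{t\ge1}|P|^{-t}\le1/3$. Hence some tournament satisfies both (i) and

$$\nu(T)\le\beta|T|\quad\text{for every unblocked }T. \tag{A1}$$

Fix such a tournament.

(β) *Unblocked sets are small.* Let $S$ be unblocked, and put $w_j\triangleq|\{p\in S\mid j\in J(p)\}|$. For $k=2,4,\dots,2^{\lfloor\lambda\rfloor}$ let

$$I(k)\triangleq\{j\mid k\le w_j<2k\}.$$

Form $T\subset S$ by keeping each element independently with probability $1/k$. Among any $k$ specified elements, exactly two are kept with probability

$$\binom k2k^{-2}(1-1/k)^{k-2}=\tfrac12(1-1/k)^{k-1}>\tfrac16.$$

Thus the expectation of $\nu(T)$ is at least $|I(k)|/6$. Every subset of $S$ is unblocked, so taking expectations in (A1) gives $|I(k)|\le6\beta|S|/k$. It follows that

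$$\sum_{j\in I(k)}w_j\le12\beta|S|.$$

There are at most $\lambda$ values of $k$, and the indices with $w_j\le1$ contribute at most $|I|$. Using (3),

$$L|S|=\sum_{j\in I}w_j\le|I|+12\beta\lambda|S|\le|I|+\tfrac12L|S|.$$

Therefore $|S|\le2|I|/L$, which proves (ii). □

The last result is the standard sampling argument of Clarkson [10]. We include it because Theorem 3 needs the dependence on $n$.

**Proposition A1**

There is an absolute constant $C_0$ with the following property. Let $n,\rho\ge2$, let $H$ be a nonempty finite list of hyperplanes in $\mathbb R^n$, and let $\Delta$ be a closed $n$-simplex. Then $\Delta$ is covered by at most

$$B=\big(C_0\,n^2\rho\ln(n\rho)\big)^n$$

closed $n$-simplices, the interior of each meeting at most $|H|/\rho$ members of $H$.

**Proof**

Draw $q=\lceil C_1n^2\rho\ln(n\rho)\rceil$ members of $H$ independently and uniformly. Append the facet hyperplanes of $\Delta$, giving a list of length $w=q+n+1$. These hyperplanes subdivide $\Delta$ into polytopes.

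Mark one vertex of every face. By induction on dimension, each polytope is covered by the convex hulls of the marked vertices of its complete flags $F_0\subset\dots\subset F_n$. The hulls of dimension $n$ suffice, and we keep only these.

For each $i\ge1$, record a hyperplane containing $F_{i-1}$ but not $F_i$, and the side of it on which $F_i$ lies. These data determine the affine hulls of all the $F_i$, and then the faces $F_0,F_1,\dots$ in turn. There are therefore at most $(2w)^n$ simplices.

The vertices of each simplex are specified by $n(n+1)$ positions in the list, and its interior meets no drawn hyperplane. Fix the positions and condition on the hyperplanes occupying them. If they define a simplex whose interior meets more than $|H|/\rho$ members of $H$, the other draws all miss that interior with probability at most $e^{-(q-n(n+1))/\rho}$. The probability that any kept simplex violates the required bound is thus at most

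$$w^{n(n+1)}e^{-(q-n(n+1))/\rho}.$$

This is less than 1 if the absolute constant $C_1$ is large enough. □
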